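\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,times,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\lfib}{\lambda_{\max}^{fib}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\square$\bigskip}

\title{Reliability of Embedded Oscillator Modules:\\
What the Upstream Network Can and Cannot Do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the reliability of a module of pulse-coupled phase
oscillators can be changed by the network upstream from it. If each
oscillator in the module has its own independent white-noise stimulus, we
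bound the sum of the positive fiber Lyapunov exponents explicitly, for all
upstream networks at once. Only the couplings that lie on cycles enter the
bound. In the other direction, suppose every site may receive input. For any
target spectrum with nonpositive sum on each strongly connected component,
and for stimuli that are weak enough or absent, a reliable acyclic upstream
network brings the exponents close to the target. It follows that for a
module with a cycle, the worst-case exponent has exact order $\eps^{-2}$ as
the stimulus amplitude $\eps$ tends to $0$. For an unstimulated loop of two
oscillators, one input site is enough to produce either sign. The upstream
networks we construct may be large, with large frequencies and couplings.
\end{abstract}

{\small\tableofcontents}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

A driven network is {\it reliable} if its response to a stimulus forgets the
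initial state. The usual test is the sign of the largest Lyapunov exponent.
Lin, Shea-Brown and Young \cite{LSY2} decomposed networks of phase
oscillators into modules, and measured the unreliability produced in each
module by its {\it fiber} exponents. They proved that acyclic networks
produce none, when the stationary measure has a density. For a module with
feedback, they proposed that a test in isolation with white noise indicates
how it will behave inside a larger network, and they supported this with
simulations.

Here we hold the module fixed and let the rest of the network vary. {\it
What is the range of its fiber exponents over all the networks in which it
can be placed?} A statement that holds throughout this range is a property
of the module, and can be used without knowing anything about its
surroundings.

Our first result, in Sect.~2, is a statement of this kind. Suppose each
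oscillator $i$ of the module has a private stimulus of amplitude $\eps_i>0$.
Let $A_i$ be the total absolute weight of the edges into $i$ that lie on
cycles, and let $V$ be the total variation of the pulse. Then in every
embedding the fiber exponents satisfy
$$
\sum_j \max(\lambda_j,0)\ \le\ \frac{9}{32}\,V^2\sum_i\frac{A_i^2}{\eps_i^2}\ .
$$
The right side does not involve the upstream signal, the frequencies, or the
feedforward couplings. It vanishes exactly when the module is acyclic.

Sects.~3 and 4 show that little else holds in every embedding. When the
private stimuli are weak or absent and all sites can receive input, the
exponents can be brought near any values with nonpositive sum on each
strongly connected component. The upstream network that does this is itself
acyclic and reliable. In particular, every cycle, whatever its weights and
signs, produces unreliability in some network if its stimuli are weak enough,
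and the order $\eps^{-2}$ above is attained as $\eps\to0$. Sect.~5 treats the
module tested in \cite{LSY2}, a loop of two oscillators with one input site.
Both signs of $\lfib$ occur for every choice of nonzero couplings. Our
embeddings use strong and rapidly varying inputs, so they do not conflict
with the simulations in \cite{LSY2}.

The evidence for unreliability in this model that we know of is numerical or
heuristic \cite{LSY1,LSY2,LSY3,LLS}. Positive exponents have been proved for
other forced systems; see, {\it e.g.}, \cite{WY,BG,CE}. The closest
precedents for our upper bound are estimates for flows with additive noise in
terms of the supremum of the drift \cite{Davie,MNP}. These involve the whole
drift, so they are not uniform in the input. The question of which spectra
can be prescribed follows the flexibility program of \cite{BKR}, where the
map is free to vary; here only its input is. Our constructions borrow three
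known ideas: cones of attainable vector fields and control of diffeomorphisms
\cite{JK,AC}, uniform expansion on average \cite{Pot,ES}, and approximation
of causal functionals by linear filters followed by a static nonlinearity
\cite{BC,LLPS}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and notation}

\subsection{Modules and their embeddings}

We use the model of \cite{LSY2}, in the It\^o interpretation. Oscillators
$\theta_1,\dots,\theta_n\in S^1=\R/{\mathbb Z}$ with inputs $I_i(t)$ obey
\begin{equation}\label{model}
d\theta_i=\omega_i\,dt+z(\theta_i)\Big(\big(I_i(t)+y_i(\theta)\big)dt+\eps_i\,dW_i\Big),
\qquad y_i(\theta)=\sum_{j\ne i}a_{ji}\,g(\theta_j).
\end{equation}
Here $\omega_i>0$, $a_{ji}\in\R$, $\eps_i\ge0$, and
$z(\theta)=\frac1{2\pi}(1-\cos2\pi\theta)$. The pulse $g\ge0$ is smooth, has
integral $1$, and vanishes outside $(-b,b)$ for some $b<\frac12$. We assume
$g(0)>0$. Put $V=\int_{S^1}|g'|$, so that $\max g\le V/2$. There is an edge
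$j\to i$ when $a_{ji}\neq0$.

A {\it network} is a system (\ref{model}) with $I=0$ in which any two stimuli
are independent or identical. We call it {\it reliable} if all its Lyapunov
exponents are negative for every ergodic stationary measure.

A {\it module} $X$ is a system (\ref{model}) with independent stimuli
$W_1,\dots,W_n$. An {\it embedding} of $X$ consists of a network $U$, whose
stimuli are independent of the $W_i$, and real weights $c_{ki}$. The module
then receives
$$
I_i(t)=\sum_{k\in U}c_{ki}\,g(\theta_k(t)).
$$
There are no edges from $X$ to $U$. Whatever lies downstream from $X$ plays
no role.

By a {\it component} we mean a strongly connected component $M$ of the graph
of $X$. The derivative of the flow map $\Phi_{0,t}$ of $X$ is block
triangular, with one diagonal block $D_M\Phi_{0,t}$ for each component. Given
an ergodic stationary measure of the combined system, let
$\lambda^M_1\ge\dots\ge\lambda^M_{|M|}$ be the Lyapunov exponents of this
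block. Together these are the {\it fiber exponents} of $X$
\cite[Sect.~3.3]{LSY2}. The largest is denoted by $\lfib$.

\subsection{M\"obius coordinates}

Write $Z=z(\theta)\partial_\theta$. In the usual coordinate
$u=-\cot\pi\theta$ for this model,
$$
Z=\partial_u,\qquad \partial_\theta=\pi(1+u^2)\partial_u .
$$
These two fields generate the Lie algebra
${\mathfrak s}={\rm span}\{1,\cos2\pi\theta,\sin2\pi\theta\}\,\partial_\theta
\cong{\mathfrak{sl}}_2(\R)$. The corresponding group of M\"obius maps is
generated by the {\it rotations} $R_\alpha:\theta\mapsto\theta+\alpha$ and
the {\it dilations} $H_s:u\mapsto su$, $s>0$. We have
\begin{equation}\label{Hs}
H_s'(\phi)=\frac{s\,z(H_s\phi)}{z(\phi)}=\frac{s}{\sin^2\pi\phi+s^2\cos^2\pi\phi}\ .
\end{equation}
For $s\ge1$ it follows that $H_s'\le s$ and $|(\log H_s')'|\le\pi s$.
Subscripts, as in $Z_i$, $\partial_i$ and ${\mathfrak s}_i$, indicate the
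coordinate on which a field acts.

For bounded inputs, {\it the times at which $\theta_i=0$ are almost surely
isolated.} Indeed, $\exp(-\eps_iW_i(t)Z)\,\theta_i(t)$ solves an ordinary
differential equation, vanishes at the same times as $\theta_i$, and has
derivative $\omega_i$ at those times.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A bound valid in every embedding}

\subsection{Statement and reduction to deterministic inputs}

\begin{theorem}\label{thm1}
Let $M$ be a component of $X$ with $\eps_i>0$ for all $i\in M$, and let
$A_i=\sum_{j\in M}|a_{ji}|$. Then for every embedding and every ergodic
stationary measure,
$$
\sum_j\lambda_j^M\le0\qquad\mbox{and}\qquad
\sum_j\max(\lambda^M_j,0)\ \le\ h_M:=\frac9{32}\,V^2\sum_{i\in M}\frac{A_i^2}{\eps_i^2}\ .
$$
\end{theorem}

The first inequality is the familiar one for volume growth. The second rests
on the following estimate. For a square matrix $J$, let $\|J\|_\wedge\ge1$ be
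the sum of the absolute values of all its minors, the empty minor being
counted as $1$.

\begin{proposition}\label{norm}
Consider (\ref{model}) on the sites of $M$ alone, with deterministic H\"older
continuous inputs on $[0,T]$. If $\rho$ is a measurable function on $\T^M$
with $0\le\rho\le K$, then
$$
\int\rho(x)\,\E\log\|D\Phi_{0,T}(x)\|_\wedge\,dx\ \le\ h_MT\int\rho\ +\ K|M|.
$$
\end{proposition}

\noindent{\bf Proof of Theorem \ref{thm1}, given the proposition:} Condition
on the paths of all oscillators upstream from $M$, in $U$ or in $X$. The
inputs to $M$ become deterministic, bounded and locally H\"older. The $W_i$,
$i\in M$, remain Brownian motions independent of $\theta_M(0)$.

We use the criterion of Bouleau and Hirsch \cite[Theorem 2.3.1]{Nua}. It
applies to an SDE with bounded coefficients, Lipschitz in the state, and a
fixed initial point. If the diffusion matrix is almost surely invertible on a
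set of times of positive measure in $[0,1]$, then the solution at time $1$
has a density. By Sect.~1.2 this holds here. So $\theta_M(1)$ has a
conditional density. Choose $K$ so that the event ${\cal A}$, on which this
density is at most $K$ at the point $\theta_M(1)$, has positive probability.

Let $J_T=D_M\Phi_{1,1+T}$ along the trajectory. The Jacobian of a
diffeomorphism of $\T^M$ has integral $1$, so $\E[1_{\cal A}\det J_T]\le K$.
Markov's inequality and the Borel--Cantelli lemma give the first assertion.
By the multiplicative ergodic theorem, $T^{-1}\log\|J_T\|_\wedge$ converges
almost surely to $\sum_j\max(\lambda_j^M,0)$. Proposition \ref{norm} gives
$$
\E[1_{\cal A}\log\|J_T\|_\wedge]\le{\mathbb P}({\cal A})\,h_MT+K|M| ,
$$
and Fatou's lemma gives the second assertion. \epf

\subsection{An adapted norm}

We will measure a displacement $v_i$ of oscillator $i$ by
$p_i(t,\theta_i)|v_i|$. The weights $p_i$ are transported backward in time by
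the input, which removes the input from the problem. Coupling adds mass to
the weights. We take this mass away at a rate proportional to their total
variation, and the contraction caused by the stimuli pays for doing so.

\bigskip
\noindent{\bf Proof of Proposition \ref{norm}:} All indices range over $M$.
Add terms $\nu\,dB_i$ to (\ref{model}), where $\nu>0$ and the $B_i$ are new
independent Brownian motions. It suffices to prove the bound for this system,
since we may then let $\nu\to0$ by Fatou's lemma. Replace $g$ by
$g-\frac12\max g$ in the definition of $y_i$, and absorb the difference in
$I_i$. Then $|y_i|\le VA_i/4$. Put
$b_i(t,\theta)=\omega_i+z(\theta)I_i(t)$.

Let $p_i(t,\theta)$, $(t,\theta)\in[0,T]\times S^1$, solve
\begin{equation}\label{pde}
-\partial_tp_i=\tfrac12\big((\eps_i^2z^2+\nu^2)p_i'\big)'+(b_ip_i)'
-\tfrac12VA_i\,|(zp_i)'|+|g'|\sum_l|a_{il}|\,\|zp_l\|_\infty
\end{equation}
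with $p_i(T,\cdot)=1$. In reversed time this is a uniformly parabolic
semilinear system. Its nonlinearity is globally Lipschitz from $C^1$ to
$C^0$, and it maps bounded sets of $C^{1+\alpha}$ to bounded sets of
$C^\alpha$. The contraction principle and Schauder estimates therefore give a
classical solution on $[0,T]$; see \cite[Chap.~7]{Lun}. The term $|(zp_i)'|$
can be read as a linear term with bounded coefficients, and the last term is
nonnegative. Hence $p_i>0$ by the maximum principle.

Since $z(0)=0$, we have $\int|(zp_i)'|\ge2\|zp_i\|_\infty$. Thus
$$
-\frac d{dt}\sum_i\int p_i=-\frac V2\sum_iA_i\int|(zp_i)'|+V\sum_lA_l\|zp_l\|_\infty\le0,
$$
and so $\sum_i\int p_i(0,\cdot)\le|M|$.

Let $w(t)={\rm diag}\big(p_i(t,\theta_i(t))\big)\,D\Phi_{0,t}(x)$, with rows
$w_i$, and put $r_i=(zp_i)'/p_i$. It\^o's formula gives
$$
dw_i=w_i(\alpha_i\,dt+dN_i)+\sum_{j\ne i}c_{ij}w_j\,dt,
$$
where
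\begin{align*}
dN_i&=\eps_ir_i\,dW_i+\nu\,\frac{p_i'}{p_i}\,dB_i,\qquad
c_{ij}=a_{ji}\,(zp_i)(\theta_i)\,\frac{g'(\theta_j)}{p_j(\theta_j)},\\
\alpha_i&=\frac{\partial_tp_i+(b_ip_i)'+\frac12\big((\eps_i^2z^2+\nu^2)p_i'\big)'}{p_i}+y_ir_i .
\end{align*}
By (\ref{pde}) and the bound on $y_i$,
\begin{equation}\label{col}
\alpha_i+\sum_l|c_{li}|\ \le\ \tfrac34VA_i\,|r_i| .
\end{equation}

Let $w_{PQ}$ be the minor with row set $P$ and column set $Q$. A minor is
linear in each row, and the martingales $N_i$ are mutually orthogonal. Hence
$$
dw_{PQ}=w_{PQ}\sum_{i\in P}(\alpha_i\,dt+dN_i)
+\sum_{i\in P,\ j\notin P}\pm\,c_{ij}\,w_{(P\setminus\{i\})\cup\{j\},\,Q}\,dt .
$$
Dividing $w_{PQ}$ by the stochastic exponential of $\sum_{i\in P}N_i$ leaves
a $C^1$ function, so no local time appears when we take absolute values. Put
$$
S=\|w\|_\wedge,\qquad \pi_i=S^{-1}\sum_{P\ni i,\ Q}|w_{PQ}|\ \ge0 .
$$
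Summing over all minors and using (\ref{col}), we obtain
$dS\le S\sum_i\pi_i(\frac34VA_i|r_i|\,dt+dN_i)$, the difference of the two
sides having bounded variation. Therefore
$$
d\log S\ \le\ \sum_i\Big(\tfrac34VA_i\,\pi_i|r_i|-\tfrac12\eps_i^2\,\pi_i^2r_i^2\Big)dt
+\sum_i\pi_i\,dN_i\ \le\ h_M\,dt+\sum_i\pi_i\,dN_i .
$$
The last step maximizes each quadratic in $\pi_i|r_i|$. The stochastic
integrals have bounded integrands, hence mean zero. Finally,
$S(T)=\|D\Phi_{0,T}(x)\|_\wedge$, while
$$
\log S(0)=\sum_i\log\big(1+p_i(0,x_i)\big)\le\sum_ip_i(0,x_i).
$$
Integrating against $\rho$ completes the proof. \epf

\noindent{\bf Remarks.} (1) In an acyclic module every $A_i$ is zero, and we
recover \cite[Theorem 2]{LSY2} for networks stimulated at every site. In
general, $h_M$ is quadratic in the recurrent couplings. It also shows that
strong private stimuli reduce any positive exponents to $O(\eps^{-2})$; compare
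\cite[Observation 2]{LSY2}. It does not show that they become negative.

(2) The bound is a statement about scaling. Since $V\ge1/b$, it is large at
the parameter values simulated in \cite{LSY2}.

(3) If the stationary measure has a density, then $\theta_M(0)$ has a
conditional density. So $\sum_j\lambda^M_j\le0$ holds in that case too, even
if some $\eps_i$ vanish.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Steering a module}

\subsection{Statement and a finite-time criterion}

Fix the frequencies and couplings of $X$. A {\it target} $\ell$ assigns to
each component $M$ numbers $\ell^M_1\ge\dots\ge\ell^M_{|M|}$ with
$\sum_j\ell_j^M\le0$.

\begin{theorem}\label{thm2}
For every target $\ell$ and every $\eta>0$ there is $c>0$ with the following
property. Let $\sigma\ge1$, and let the amplitudes $\eps_i\ge0$ satisfy
$\sigma\max_i\eps_i^2\le c$. Then $X$ has an embedding, with $U$ acyclic and
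reliable, such that for every ergodic stationary measure
$$
|\lambda_j^M-\sigma\ell_j^M|<\sigma\eta\qquad\mbox{for all }M,\ j .
$$
\end{theorem}

If all $\eps_i$ are zero, we may take $\sigma=1$, and every target is
approximated. The factor $\sigma$ lets us compare with Theorem \ref{thm1}.

\begin{corollary}
Let all $\eps_i=\eps$. Let $\Lambda(\eps)$ be the supremum of $\lfib$ over
all embeddings and ergodic stationary measures.

(a) If $X$ is acyclic, then $\Lambda(\eps)\le0$ for all $\eps>0$.

(b) If $X$ has a cycle, then $\Lambda(0)=\infty$, and there are $c,C>0$,
depending on the frequencies, the couplings and $g$, such that
$$
c\,\eps^{-2}\le\Lambda(\eps)\le C\eps^{-2}\qquad\mbox{for all small }\eps>0 .
$$
For the same $\eps$, another embedding gives $\lfib\le-c\,\eps^{-2}$.
\end{corollary}

\pf The upper bounds follow from Theorem \ref{thm1}. For the rest, use
Theorem \ref{thm2} with $\eta=\frac12$ and $\sigma=c/\eps^2$, or with
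$\sigma$ arbitrary if $\eps=0$. Take first a target whose largest entry is
$1$, which exists when some $|M|\ge2$. Then take the target with all entries
$-1$. \epf

We prove Theorem \ref{thm2} in two parts. This section designs a random
input, and Sect.~4 builds a network that produces it.

A {\it program} of duration $T$ is an input drawn, independently of the
$W_i$, from a finite list of piecewise constant functions $[0,T]\to\R^n$ that
vanish near $t=0$. It determines a random flow map $\Phi$.

All random diffeomorphisms of $\T^n$ below have block triangular derivative,
as in Sect.~1.1. For such a map, a component $M$, a point $x$ and a unit
decomposable $k$-vector $e$ in $\R^M$, put
$$
\Gamma(\Phi;x,e)=\E\log\big|\wedge^kD_M\Phi(x)\,e\big|,\qquad
\Delta(\Phi,\ell)=\sup_{M,k,x,e}\big|\Gamma(\Phi;x,e)-(\ell_1^M+\dots+\ell_k^M)\big| .
$$
The goal of this section is the following.

\begin{proposition}\label{program}
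Given $\ell$ and $\eta$, there is $c>0$ such that whenever $\sigma\ge1$ and
$\sigma\max_i\eps_i^2\le c$, some program, of duration $T>0$, satisfies
$\Delta(\Phi,\sigma T\ell)<\frac12\eta\sigma T$.
\end{proposition}

Let $\varrho(A)=\log\max(\|A\|,\|A^{-1}\|)$. We write
$\Phi_r\Rightarrow\Phi$ if

\smallskip
(i) $\sup_{r,x}\E\,\varrho(D\Phi_r(x))^2<\infty$, and

(ii) $(\Phi_r(x_r),D\Phi_r(x_r))\to(\Phi(x),D\Phi(x))$ in law whenever
$x_r\to x$.

\smallskip\noindent
This convergence is preserved by finite mixtures and by composition of
independent maps. By uniform integrability and compactness, it implies
$\Delta(\Phi_r,\ell)\to\Delta(\Phi,\ell)$.

We say that the convergence holds {\it off} a set $E\subset\T^n$ if (i)
holds, and (ii) holds for $x\notin E$. Suppose $\Xi$ is an independent random
map with $\sup_x\E\,\varrho(D\Xi(x))^2<\infty$, and that
${\mathbb P}(\Xi(x)\in E)=0$ for every $x$. Then convergence off $E$ implies
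$\Phi_r\circ\Xi\Rightarrow\Phi\circ\Xi$.

\subsection{Three uses of a constant input}

A {\it run} is the flow map of $X$ over a time interval under a constant
input. It is {\it free} if the input is zero. Successive runs use disjoint
time intervals, so they are independent. A {\it move} is a rotation or a
dilation of one coordinate.

Fix a site $i$, and let $R_\alpha$ and $H_s$ act on that coordinate. Let
$\Psi_{s,t}$ be the run of duration $t$ with $I_i=\pi\omega_i(s^2-1)$ and all
other inputs zero.

\begin{lemma}\label{runs}
(a) For fixed amplitudes and $0\le\alpha\le1$,
$$H_{1/s}\circ\Psi_{s,\,\alpha/(\omega_is)}\circ H_s\Rightarrow R_\alpha
\qquad\mbox{as } s\to\infty .$$

(b) For fixed amplitudes, $\beta>0$ and $s'=s\sqrt\beta$,
$$\Psi_{s',\,1/(2\omega_is')}\circ\Psi_{s,\,1/(2\omega_is)}\Rightarrow H_\beta
\quad\mbox{off }\{x_i=0\},\qquad\mbox{as } s\to\infty .$$

(c) For $t\ge0$, as $\kappa\to\infty$ and $\kappa\max_k\eps_k^2\to0$,
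$$H_\kappa\circ\Psi_{1/\kappa,\,t/\kappa}\circ H_{1/\kappa}\Rightarrow\exp(t\,y_iZ_i)
\quad\mbox{off }\{x_i=0\}.$$
\end{lemma}

\pf Let $m_s=\omega_i+\pi\omega_i(s^2-1)z$ and $\theta_i=H_s\phi$. Then
$m_s\partial_\theta=\pi\omega_i(s^2+u^2)\partial_u=\omega_is\,\partial_\phi$,
that is, $H_s'(\phi)=m_s(\theta_i)/(\omega_is)$. In Stratonovich form, the
equation for oscillator $i$ during the run is
\begin{equation}\label{phi}
d\phi=\omega_is\,dt+s^{-1}z(\phi)\big(Y\,dt+\eps_i\circ dW_i\big),\qquad
Y=y_i-\tfrac12\eps_i^2z'(\theta_i).
\end{equation}
Differentiating $Y$ with respect to $\phi$ contributes
$s^{-1}z(\phi)H_s'(\phi)\,\partial_iY=z(\theta_i)\,\partial_iY$ to the
variational equation, by (\ref{Hs}). This is bounded uniformly in $s$.

For (a) and (b) we use a standard consequence of It\^o's formula. Let $\xi$
be the fundamental solution, at time $\tau\le1$, of a linear SDE with drift
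matrix $A(t)$ and uniformly bounded noise coefficients. Then
$\E\varrho(\xi)^2\le C+C\,\E(\int_0^\tau\|A\|)^2$. Moreover
$\xi\to{\rm Id}$ in probability if $\tau\to0$ and $\int_0^\tau\|A\|\to0$ in
probability.

\smallskip
(a) The run lasts a time $O(1/s)$. By (\ref{phi}), $\phi$ advances by
$\alpha+O(s^{-3/2})$, and the other phases change by $O(s^{-1/2})$. These
error bounds are in $L^2$, uniformly in $x$. The lift of $\theta_i$ changes
by at most one more than that of $\phi$. Integrating (\ref{model}), we
conclude that
\begin{equation}\label{Q}
\int m_s(\theta_i(t))\,dt\quad\mbox{is bounded in }L^2,\mbox{ uniformly in $s$ and $x$}.
\end{equation}
Use $\phi$ and the $\theta_k$, $k\ne i$, as coordinates. All coefficients of
the variational equation are bounded, except for
$a_{ik}z(\theta_k)g'(\theta_i)H_s'(\phi)$. By (\ref{Q}), its absolute value
has time integral $O(1/s)$ in $L^2$. This proves (a).

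\smallskip
(b) Use the coordinate $\phi$ belonging to $s$ in the first run, and the one
belonging to $s'$ in the second. They differ by a fixed dilation. Without the
last term of (\ref{phi}), the two runs would send $u$ to $-s^2/u$ and then to
$\beta u$. That term causes an error $O(s^{-3/2})$ in $\phi$, hence
$O(s^{-1/2})$ in $\theta_i$. So the positions converge.

For the derivative, write the $i$th entry of a tangent vector as
$v_i=q_t\hat v$. Here $q_t$ is continuous, $q_0=1$, and within each run $q_t$
is proportional to the derivative of the relevant dilation at $\phi(t)$. Thus
within each run $\hat v$ is a constant multiple of the variation of $\phi$.
Since $m_s/m_{s'}$ is bounded above and below, $q_t$ is comparable to
$m_s(\theta_i(t))/m_s(x_i)$ throughout.

In the variables $(\hat v,(v_k)_{k\ne i})$ the diagonal coefficients are
bounded, as are those among the $v_k$. The coefficient of $v_k$ in the
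equation for $\hat v$ is $z(\theta_i)\,\partial_kY/q_t$. It is bounded because
$z/m_s\le Cs^{-2}$ and $m_s\le Cs^2$. The coefficient of $\hat v$ in the
equation for $v_k$ is $O(q_t)$. By (\ref{Q}), $\int q_t\,dt=O(1/m_s(x_i))$ in
$L^2$. This is always bounded, since $m_s\ge\omega_i$, and it tends to $0$
when $x_i$ stays away from $0$.

It remains to find the final value of $q$. Without the last term of
(\ref{phi}) it would be $H_\beta'(x_i)$. Since $|(\log H_s')'|\le\pi s$, the
errors in $\phi$ change $\log q$ by $O(s^{-1/2})$ in $L^2$. This proves (b).

\smallskip
(c) Take $s=1/\kappa$ and rescale time so that the run lasts a time $t$. The
noise amplitudes become $\eps_i\sqrt\kappa$ for $\phi$ and
$\eps_k/\sqrt\kappa$ for $\theta_k$, and they tend to $0$. The drift of
$\phi$ is $\omega_i\kappa^{-2}+z(\phi)Y$, which converges to $z(\phi)y_i$ in
$C^1$. The drift of $\theta_k$ is $1/\kappa$ times a fixed smooth function of
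$H_{1/\kappa}\phi$ and the other phases. By (\ref{Hs}),
$H_{1/\kappa}'\le\kappa$ everywhere, and $H_{1/\kappa}'\to0$ locally uniformly
on $\{\phi\ne0\}$. So this drift is bounded in $C^1$, and it tends to $0$
locally in $C^1$ on $\{\phi\neq0\}$. The limiting flow preserves that set.
Continuous dependence on the coefficients now gives (c). \epf

\subsection{Shears along edges}

Let ${\cal S}$ be a semigroup of diffeomorphisms of $\T^n$ that is closed
under $C^1$ convergence to diffeomorphisms. Its {\it cone} ${\cal W}$ is the
set of smooth vector fields $G$ with $\exp(tG)\in{\cal S}$ for all $t\ge0$.
By the Trotter product formula, ${\cal W}$ is a convex cone. It is closed
under $C^1$ limits, and invariant under every map that lies in ${\cal S}$
together with its inverse.

Suppose ${\cal S}$ contains the rotations of one coordinate, and let $\bar G$
be the average of $G$ under them. Then
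\begin{equation}\label{flip}
G\in{\cal W}\ \mbox{ and }\ -\bar G\in{\cal W}\quad\Longrightarrow\quad-G\in{\cal W}.
\end{equation}
Indeed, $\sum_{l=1}^{r-1}(R_{l/r})_*G-r\bar G\to-G$ in $C^1$ as $r\to\infty$,
because the Fourier coefficients of $G$ decay rapidly.

\begin{lemma}\label{shear}
Let $j\to i$ be an edge and $f\in C^\infty(S^1)$. The shear
$\theta_i\mapsto\theta_i+f(\theta_j)$ is a $C^1$ limit of compositions of
moves and maps $\exp(t\,y_iZ_i)$, $t\ge0$.
\end{lemma}

\pf Let ${\cal S}$ be the closed semigroup generated by these maps, and let
${\cal H}$ be the set of smooth $f$ with $f(\theta_j)\partial_i\in{\cal W}$.
It contains the constants and is invariant under M\"obius changes of
variable. By (\ref{flip}) it is a linear space. Averaging $y_iZ_i$ over
rotations of all coordinates except $j$ shows that $g\in{\cal H}$.

Taking Fourier components, we find $e^{2\pi{\rm i}k\theta}$ in the
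complexification of ${\cal H}$ for some $k\ge1$. Differentiation along the
fields $e^{\pm2\pi{\rm i}\theta}\partial_\theta$, which lie in the
complexification of ${\mathfrak s}$, raises or lowers any nonzero $k$ by one.
So ${\cal H}$ contains all trigonometric polynomials, and hence all smooth
functions. \epf

\subsection{Construction of the program}

\noindent{\bf Proof of Proposition \ref{program}:} A {\it word} is a finite
composition of moves, runs, shears along edges, and maps $\exp(t\,y_iZ_i)$.
Its duration is the total duration of its runs. We start with a random word
that has the right growth rates, and replace its letters until only runs
remain. Each replacement is a limit in the sense of $\Rightarrow$, so it
changes $\Delta$ as little as we wish. Some steps introduce a uniformly
distributed angle or time. At the end of such a step we replace it by a
finitely valued approximation, which is another such limit. Thus each step
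starts with a finite list of words.

\medskip
\noindent{\it Step 0: an ideal word.} We claim that there is $C_0=C_0(n)$
such that, for every $L>0$, some random word $\Phi$ in moves and shears has
$\Delta(\Phi,L\ell)<C_0+1$. We treat the components one after another, with
letters that involve only the component at hand. Fix $M$, drop it from the
notation, and let $\bar\ell\le0$ be the mean of the $\ell_j$.

Let $O$ be Haar distributed in $SO(|M|)$ and put
$A={\rm diag}(e^{L(\ell_j-\bar\ell)})\,O$, which has determinant $1$. Then
$$
\log\big|\langle\wedge^kO\,e,\ e_1\wedge\dots\wedge e_k\rangle\big|\ \le\
\log|\wedge^kA\,e|-L\sum_{j\le k}(\ell_j-\bar\ell)\ \le\ 0 .
$$
The left side has a finite mean that does not depend on $e$. Replace the law
of $O$ by a close, finitely supported one.

Since $M$ is strongly connected, the elementary matrices ${\rm Id}+\gamma E_{ij}$
with $\gamma\in\R$ and $j\to i$ an edge in $M$ generate $SL_{|M|}(\R)$. To see
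this, take commutators along simple paths. Write each value of $A$ as a
product of such matrices. For each factor, first rotate all coordinates of
$M$ by independent uniform angles. Then apply a shear
$\theta_i\mapsto\theta_i+f(\theta_j)$, where $f'=\gamma$ outside an arc of
length $\delta$ and $|f'|=O(1/\delta)$. The fresh rotations make the law of
the derivative independent of the starting point. As $\delta\to0$, this law
converges to that of $A$. The second moments of $\varrho$ stay bounded, since
$\delta\log^2\delta\to0$.

Finally, rotate uniformly once more, and apply $H_\beta$ with
$\beta=e^{-L\bar\ell}\ge1$ to every coordinate of $M$. By (\ref{Hs}),
$$
0\le\log H_\beta'(\theta)-L\bar\ell\le-\log\cos^2\pi\theta ,
$$
and the right side is integrable. The last operation therefore adds
$kL\bar\ell+O(1)$ to $\Gamma$, uniformly in $L$. This proves the claim.

Now fix $L$ with $C_0+3<\frac12\eta L$.

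\medskip
\noindent{\it Step 1: removing the shears.} Use Lemma \ref{shear}. Let $T_0$
bound the sum of the parameters $t$ of the letters $\exp(t\,y_iZ_i)$ in any
one of the resulting words.

\medskip
\noindent{\it Step 2: removing the maps $\exp(t\,y_iZ_i)$.} Insert before each
such letter a rotation of $\theta_i$ by a uniform angle from a small fixed
interval around $0$. This avoids the set $\{x_i=0\}$. Then use Lemma
\ref{runs}(c) with $\kappa=\sigma/\sqrt c$. As $c\to0$ we have
$\kappa\ge c^{-1/2}\to\infty$ and $\kappa\max\eps_k^2\le\sqrt c\to0$,
uniformly over the allowed $\sigma$ and amplitudes. The durations are at most
$T_0\sqrt c/\sigma$, which is less than $L/\sigma$ for small $c$.

We also pad each word to duration exactly $L/\sigma$. Let $F$ be the vector
field of $X$ without inputs or stimuli. Its average over all translations of
$\T^n$ is a constant field, whose flow can be undone by rotations. The
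Trotter formula therefore gives a word in rotations and free runs that has
duration $t$ and is $C^1$ close to the identity when the stimuli are absent.
Its length and accuracy are uniform for $0\le t\le L$. We fix this padding
word before choosing $c$. Since $\max\eps_k^2\le c$, the effect of the stimuli
on it vanishes as $c\to0$.

Now fix $c$ small, and then fix $\sigma$ and the amplitudes. Our words
consist of moves and runs, and have duration $L/\sigma$.

\medskip
\noindent{\it Step 3: removing the moves.} Replace each rotation by two
dilations and a short run, using Lemma \ref{runs}(a). Next insert before each
dilation a free run whose duration is uniform in a short interval. By
Sect.~1.2, this avoids the set $\{x_i=0\}$ almost surely from every starting
point. Then replace the dilation by two short runs, using Lemma
\ref{runs}(b). Finally add short free runs at both ends of each word, so that
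all the words start with one and have the same duration $T$.

\medskip
We have obtained a program. All the approximations can be chosen so that
$\Delta(\Phi,L\ell)<C_0+2$, and so that $T\ge L/\sigma$ is as close to
$L/\sigma$ as we like. Hence
$\Delta(\Phi,\sigma T\ell)<C_0+3<\frac12\eta\sigma T$. \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Acyclic networks as signal generators}

\subsection{Approximating functionals of a stimulus}

By a {\it stationary solution} we mean the two-sided process associated with
a stationary measure, taken jointly with the increments of the stimuli. Let
$B$ be a two-sided Brownian motion, and put
$\xi_\beta=\int_{-\infty}^0e^{\beta t}\,dB_t$ for $\beta>0$.

\begin{proposition}\label{filter}
Let $\psi$ be a bounded measurable function of the increments of $B$ before
time $0$, and let $\delta>0$. There are a reliable acyclic network, with $B$
among its stimuli, and weights $c_k$, such that every stationary solution
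satisfies
$$
\E\Big|\sum_kc_k\,g(\theta_k(0))-\psi\Big|<\delta .
$$
\end{proposition}

The basic unit is an oscillator held near rest by inhibition. For $J>\pi$,
the function $1-Jz$ has two simple zeros $\pm\vartheta(J)$, where
$\vartheta(J)\in(0,\frac12)$. The first is attracting, with rate
$\beta(J)=Jz'(\vartheta)=2\pi\cot\pi\vartheta$, and the second is repelling.

\begin{lemma}\label{rest}
For stationary solutions of $d\theta=(1-Jz(\theta))\,dt+\nu z(\theta)\,dB$,
$$
\nu^{-1}\big(\theta(0)-\vartheta(J)\big)-z(\vartheta(J))\,\xi_{\beta(J)}\to0
$$
in probability as $\nu\to0$. The convergence is uniform over stationary
solutions and over $J$ in compact subsets of $(\pi,\infty)$.
\end{lemma}

\pf Since $1-Jz$ changes sign, there are a smooth $w>0$ and a periodic $f$
with $f'=(1-Jz)w$. Stationarity, tested on $f$, gives
$\E(1-Jz(\theta))^2\le C\nu^2$. So the mass at distance more than $K\nu$ from
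both zeros is at most $C/K^2$.

Consider a solution that starts within $K\nu$ of a zero. On bounded time
intervals its deviation, divided by $\nu$, is approximated as $\nu\to0$ by
the linearized equation. At the repelling zero, the linearized solution is
Gaussian with variance tending to infinity in time. So for a large fixed time
and small $\nu$, the solution ends more than $K\nu$ from both zeros with
probability at least $\frac12$. By stationarity, the $K\nu$-neighborhood of
the repelling zero has mass at most $2C/K^2$ for small $\nu$.

Hence $\nu^{-1}(\theta-\vartheta)$ is tight as $\nu\to0$. Now linearize at
$\vartheta$ over $[-t,0]$ and let $t\to\infty$. All the estimates are locally
uniform in $J$. \epf

\noindent{\bf Proof of Proposition \ref{filter}:} We allow constant inputs at
first, and remove them at the end. The exponents of an acyclic network are
those of its individual oscillators. By It\^o's formula, an oscillator with
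total input $I$ and amplitude $\eps$ has exponent
\begin{equation}\label{single}
\E\big[I\,z'(\theta)-\tfrac12\eps^2z'(\theta)^2\big].
\end{equation}

\smallskip
\noindent{\it A layer of filters.} Since $g(0)>0$, there is an interval of
values of $J$ on which $g'(\vartheta(J))\ne0$. The rates $\beta(J)$ fill an
interval, so the functions $e^{\beta(J)t}$ span a dense subspace of
$L^2(-\infty,0)$. The variables $\xi_{\beta(J)}$ therefore generate the past
of $B$. So we may assume that
$\psi=\psi_0(\xi_{\beta(J_1)},\dots,\xi_{\beta(J_r)})$, with $\psi_0$ bounded
and continuous.

Take $r$ oscillators as in Lemma \ref{rest}, with parameters $J_k$ and the
common stimulus $B$. With $\vartheta_k=\vartheta(J_k)$, put
$$
\hat\xi_k=\frac{g(\theta_k)-g(\vartheta_k)}{\nu\,g'(\vartheta_k)\,z(\vartheta_k)}\ .
$$
For small $\nu$, the lemma shows that $\E|\psi_0(\hat\xi)-\psi|$ is small. By
(\ref{single}), the exponents are close to $-\beta(J_k)<0$. Fix such a $\nu$.
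Then $\hat\xi$ takes values in a compact cube $Q$.

\smallskip
\noindent{\it A layer of fast units.} The function $\chi=g\circ\vartheta$ is
smooth on $(\pi,\infty)$. It vanishes near $\pi$ but not identically, so it
is not a polynomial. Following \cite{LLPS}, for each $d$ choose $J_0$ with
$\chi^{(d)}(J_0)\ne0$. The derivatives of order $d$ of
$w\mapsto\chi(J_0+w\cdot\hat\xi)$ at $w=0$ give all monomials of degree $d$
in $\hat\xi$. They are uniform limits on $Q$ of difference quotients. Hence
$\psi_0$ can be approximated uniformly on $Q$ by a finite sum
$\sum_lc_l\,\chi(J^l(\hat\xi))$, where each $J^l$ is affine and exceeds $\pi$
on $Q$.

For each $l$, add an oscillator with a new independent stimulus $B^l$:
$$
d\theta=\Omega\big(1-J^l(\hat\xi)\,z(\theta)\big)dt+\sqrt\Omega\,\nu'z(\theta)\,dB^l .
$$
This has the form (\ref{model}), with edges from the first layer and a
constant input. Test stationarity on smooth functions, divide by $\Omega$,
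and let $\Omega\to\infty$. In any weak limit of stationary measures, the
conditional law of $\theta$ given the first layer is then stationary for the
equation of Lemma \ref{rest}, with $J=J^l(\hat\xi)$ and amplitude $\nu'$. So
if we choose $\nu'$ small and then $\Omega$ large,
$\E|\theta-\vartheta(J^l(\hat\xi))|$ is small for every stationary measure.
It follows that $g(\theta)$ approximates $\chi(J^l(\hat\xi))$. By
(\ref{single}), the exponent divided by $\Omega$ is close to
$-\E\,\beta(J^l(\hat\xi))<0$.

\smallskip
\noindent{\it Removing the constants.} Add $K$ oscillators with no inputs,
$\omega=\eps=1$, and new independent stimuli. Each is a diffusion on the
circle that satisfies H\"ormander's condition and can be steered to any open
arc. It therefore has a unique stationary law, which has a density and
attracts all initial laws. So under any stationary measure the $K$
oscillators are independent. Their exponents are negative by (\ref{single}).

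Let $\bar g>0$ be the stationary mean of $g$. Replace each constant input
$\gamma$ by $\gamma(K\bar g)^{-1}\sum_{k\le K}g(\theta_k)$, the sum being over
the new oscillators. This tends to $\gamma$ in $L^2$ as $K\to\infty$. The
joint laws of $B$ and the two earlier layers are tight, and every limit point
is a stationary solution of the system with constant inputs. Both the
approximation error and the expectations (\ref{single}) pass to the limit; for
the former, note that the law of $B$ is fixed. Thus for large $K$ the required
strict inequalities hold for all stationary solutions. \epf

\subsection{From programs to embeddings}

Theorem \ref{thm2} follows from Proposition \ref{program} and the next
statement, applied to the target $\sigma\ell$ with $\delta=\frac12\sigma\eta$.

\begin{proposition}\label{embed}
Suppose a program of duration $T$ has $\Delta(\Phi,T\ell)<\delta T$. Then $X$
has an embedding, with $U$ acyclic and reliable, such that for every ergodic
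stationary measure
$$
\Big|\sum_{j\le k}(\lambda^M_j-\ell^M_j)\Big|<\delta\qquad\mbox{for all }M,\ k .
$$
Sites at which the program vanishes receive no input.
\end{proposition}

\pf Let the inputs $I^1,\dots,I^p$ of the program vanish on $[0,\tau]$, and
let $R>T$ be large. Put $\zeta_t=\int_{-\infty}^te^{s-t}dB_s$. Call $t$ a
{\it marker} if $\zeta_t=0$ and $\zeta<0$ on $[t-R,t)$. Markers are determined
by the past of $B$ and are at least $R$ apart. By ergodicity they are
unbounded in both directions.

Starting at each marker, lay down consecutive blocks of length $T$, and cut
the last one short at the next marker. In the block starting at $t_j$, use
$B_{t_j+\tau}-B_{t_j}$ to draw one of the $I^l$ with the prescribed
probabilities. Call it $I^{(j)}$, and play it until the block ends. This
defines a bounded stationary signal $\psi(t)$ that depends only on the past
increments of $B$. Apply Proposition \ref{filter} to each nonzero coordinate
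of $\psi(0)$, and take the union of the networks, sharing $B$. We obtain an
embedding whose input satisfies $\E|I(t)-\psi(t)|<\delta'$, with $\delta'$ as
small as we like.

Fix an ergodic stationary measure, $M$ and $k$. Let $e$ be an independent,
uniformly distributed unit decomposable $k$-vector, and put
$G_t=\log|\wedge^kD_M\Phi_{0,t}\,e|$ along the stationary solution. Then
$\E G_t/t\to\lambda_1^M+\dots+\lambda_k^M$. By It\^o's formula, $G$ has drift
at most $C(1+|I|)$ in absolute value, and a bounded diffusion coefficient.

For a deterministic input $I$ on $[0,T]$ with flow map $\Phi^I$, the quantity
$\Gamma(\Phi^I;x,e)$ is jointly continuous in $I\in L^1$, $x$ and $e$. It is
bounded by $C(1+\|I\|_1)$. So for each $\delta''>0$ there is $C'$ such that
$$
|\Gamma(\Phi^I;x,e)-\Gamma(\Phi^{I^l};x,e)|\le\delta''+C'\|I-I^l\|_1
\qquad\mbox{for all }I,\ l,\ x,\ e .
$$
The $t_j\ge0$ are stopping times, the draw in block $j$ is independent of the
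past at time $t_j$, and the $W_i$ are independent of the future of $U$.
Conditionally on the past at time $t_j$, the mean of $G_{t_j+T}-G_{t_j}$
therefore differs from $T(\ell_1^M+\dots+\ell_k^M)$ by at most the conditional
mean of
$$
\Delta(\Phi,T\ell)+\delta''+C'\,\|I(t_j+\cdot)-I^{(j)}\|_1 .
$$

Sum over $t_j\in[0,t]$. The intervals $[t_j,t_j+T]$ cover $[0,t]$ up to end
effects. They overlap, with multiplicity two, only within time $T$ after a
marker, which is a fraction at most $T/R$ of the time. Outside the overlaps,
$I^{(j)}$ agrees with $\psi$. The indicator of the overlaps is adapted, so
only the drift of $G$ contributes to the mean of the doubly counted
increments. Dividing by $t$ and letting $t\to\infty$, we get
$$
\Big|\sum_{j\le k}(\lambda^M_j-\ell^M_j)\Big|\ \le\
\frac{\Delta(\Phi,T\ell)+\delta''}T+C''\Big(\frac1R+\delta'\Big).
$$
Here $C''$ does not depend on $R$, on $\delta'\le1$, or on the measure.
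Choose $\delta''$ small, then $R$ large and $\delta'$ small. \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The two-oscillator loop with one input site}

In Theorem \ref{thm2} every site may receive input. The module tested in
\cite[Sect.~6]{LSY2} is a loop of two oscillators without stimuli of its own,
and only the first oscillator hears the upstream network. In this setting we
can still prescribe the spectrum up to a positive factor.

\begin{theorem}\label{thm3}
Let $n=2$, $a_{12}a_{21}\ne0$ and $\eps_1=\eps_2=0$. Let $\ell_1\ge\ell_2$,
$\ell_1+\ell_2\le0$ and $\eta>0$. Then there are $\sigma>0$ and an embedding,
with $U$ acyclic and reliable and $I_2=0$, such that
$|\lambda_j-\sigma\ell_j|<\sigma\eta$ for $j=1,2$ and every ergodic stationary
measure. In particular, $\lfib>0$ in one such embedding and $\lfib<0$ in
another.
\end{theorem}

\pf The vector field of the module is
$$
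F=\omega_1\partial_1+a_{21}g(\theta_2)Z_1+\omega_2\partial_2+a_{12}g(\theta_1)Z_2 .
$$
Let ${\cal S}$ be the closed semigroup generated by the moves at site $1$ and
the free runs $\exp(tF)$, $t\ge0$. Let ${\cal W}$ be its cone.

We first show that $-F\in{\cal W}$. Let $F^s\in{\cal W}$ be the pullback of
$F$ by $H_s$ at site $1$. Its average over rotations of that site is
$$
\bar F^s=\Big({\rm const}+\frac{a_{21}}{2\pi s}\,g(\theta_2)\Big)\partial_1
+\big(\omega_2+a_{12}\gamma(s)z(\theta_2)\big)\partial_2,\qquad
\gamma(s)=\int g\circ H_s .
$$
Here $\gamma(s)>0$, and $\gamma(s)\to0$ as $s\to0$. For small $s$, the motion
of $\theta_2$ under $\bar F^s$ is periodic, with period
$P(s)=\big(\omega_2^2+\omega_2a_{12}\gamma(s)/\pi\big)^{-1/2}$. The map
$\exp(P(s)\bar F^s)$ is a rotation of $\theta_1$, which can be undone. Hence
$-\bar F^s\in{\cal W}$. By (\ref{flip}), $-F^s\in{\cal W}$, and so
$-F\in{\cal W}$.

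The linear space ${\mathfrak g}={\cal W}\cap(-{\cal W})$ is closed and
invariant under the flows of its own elements, so it is a Lie algebra. It
contains ${\mathfrak s}_1$ and $F$. Since $g$ is not a trigonometric
polynomial, $F$ has a nonzero Fourier component in $\theta_1$ of some order
$k\ge2$. This component is a multiple of $e^{2\pi{\rm i}k\theta_1}Z_2$. As in
Lemma \ref{shear}, it follows that $f(\theta_1)Z_2\in{\mathfrak g}$ for all
smooth $f$. In particular $Z_2$ and $y_2Z_2$ lie in ${\mathfrak g}$.

Subtracting from $F$, we find
$a_{21}g(\theta_2)Z_1+\omega_2\partial_2\in{\mathfrak g}$. Take brackets with
${\mathfrak s}_1$. Since this algebra is simple, we get
$g(\theta_2){\mathfrak s}_1\subset{\mathfrak g}$. So $y_1Z_1$ and $\partial_2$
lie in ${\mathfrak g}$, and therefore ${\mathfrak s}_2\subset{\mathfrak g}$.

Thus every word produced by Steps 0 and 1 of Sect.~3.4 lies in ${\cal S}$.
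Approximate these words by words in free runs and moves at site $1$. Their
durations may differ. However, the Trotter approximations to
$\exp(P(s)\bar F^s)$, followed by a rotation, are words of duration exactly
$P(s)$ that converge to the identity. The values $P(s)$ fill an interval, so
their finite sums cover a half-line. We can therefore pad all the words to a
common duration $T_1$.

Step 3 now turns them into a program that uses site $1$ only. Put
$\sigma=L/T_1$ and apply Proposition \ref{embed}. The last assertion follows
by taking $\ell=(1,-1)$ or $\ell=(-1,-1)$, with $\eta=\frac12$. \epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Conclusions}
\addcontentsline{toc}{section}{Conclusions}

We have examined what can be said about a module when the network upstream
from it is unknown. The answers are:

\begin{enumerate}
\item {\it Independent private stimuli at all sites limit the unreliability
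that a module can produce.} The limit depends only on the pulse and on the
ratios of recurrent coupling to stimulus amplitude. For a module with a
cycle, its order $\eps^{-2}$ is attained as $\eps\to0$.

\item {\it Without private stimuli, and with input allowed at every site, all
spectra that do not expand volume on any component can be approximated.} The
frequencies and the nonzero weights of the module make no difference.

\item {\it For the unstimulated two-oscillator loop, one input site is enough
to produce either sign of $\lfib$.} Any rule that predicts this sign from a
test in isolation must therefore restrict the upstream network, and requiring
it to be acyclic and reliable is not enough.
\end{enumerate}

\noindent We have not found the best constant in Theorem \ref{thm1}, or the
worst case for large or unequal amplitudes. Nor do we know which spectra
occur when the upstream signal is required to be of moderate size, which is
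the regime of the simulations in \cite{LSY2}.

\end{document}
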